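# A BOUNDED-MEMORY PROJECTION METHOD THAT CHASES CONVEX SETS IN $\mathbb R^d$ WITH RATIO $d+\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every norm on $\mathbb R^d$ and every $\varepsilon>0$ we construct a deterministic projection method that visits closed convex sets presented one at a time. Its path is at most $d+\varepsilon$ times as long as the shortest path that meets the same sets in the same order. In exact real arithmetic, its storage and its work per step are bounded by a number that depends only on the norm and on $\varepsilon$. This number is very large, and we do not estimate it. The ratio $d$ was known for a method that keeps all past sets, and it cannot be lowered for the maximum norm. We also obtain a block-iterative method for consistent feasibility problems whose path has finite length under every control.

*Key words and phrases.* Convex feasibility, parallel projection method, bounded memory, chasing convex bodies, Steiner point.

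## 1. Introduction

Let $C_1,\dots,C_m$ be closed convex sets in $\mathbb R^d$, with inner product $\langle\ ,\ \rangle$ and Euclidean norm $|\cdot|$. A projection method looks for a point of $C^*=\bigcap_jC_j$ by consulting one set, or one block of sets, at each step. We refer to [5] for a survey, and to [1], [11], [12] for parallel and block-iterative versions.

Such methods tend to zigzag, because a step may undo the preceding ones. Crombez [9] counters this by remembering one supporting half-space and correcting the next point whenever it leaves that half-space. Storage and work per step then stay bounded.

In this paper we ask how much of the zigzag a bounded memory can remove. We compare the length of the iteration path with that of the shortest path meeting the same sets in the same order. This comparison requires neither a common point nor a control strategy. It is the problem of *chasing convex bodies* of Friedman and Linial [10], and the worst quotient of the two lengths is called the ratio of the method. For the method of [9] the ratio is infinite already in $\mathbb R^3$, as an example in Section 4 shows.

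With unrestricted memory the problem is well understood. Bubeck, Lee, Li and Sellke [7] obtained the ratio $2^{O(d)}$. Building on [6], Argue, Gupta, Guruganesh and Tang [3] obtained $O(d)$ in Euclidean space, and Sellke [13] obtained $d$ for every norm. The value $d$ is optimal for the maximum norm (see [13]), and Christianson [8] has shown that a ratio of order $d$ is necessary for every norm.

The methods of [3] and [13] use the work function, which depends on all earlier sets, so their storage and work grow with the number of steps. Restricting memory can cost something: in chasing convex functions on the line, the ratio 2 is attainable, whereas memoryless methods cannot do better than 3 [4]. We know of no earlier method with bounded storage and a ratio linear in $d$.

We show that a bounded memory loses only an arbitrarily small $\varepsilon$ against Sellke's bound. An *operation* will mean an arithmetic operation, square root or comparison of real numbers, or an orthogonal diagonalization of a symmetric matrix of order at most $d$.

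**Theorem 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ and let $\varepsilon>0$. There are a number $N$ and a deterministic method with the following properties. Given $x_0$ and, one at a time, nonempty closed convex sets $B_1,B_2,\dots$, it selects $x_k\in B_k$ before $B_{k+1}$ is known. It stores at most $N$ real numbers, and at step $k$ it uses at most $N$ operations and at most $N$ Euclidean projections onto $B_k$. For all $p$ and all $y_k\in B_k$, with $y_0=x_0$,*
$$\sum_{k=1}^p\|x_k-x_{k-1}\|\le(d+\varepsilon)\sum_{k=1}^p\|y_k-y_{k-1}\|.\tag{1}$$

We derive this from a statement about functions.

**Theorem 2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ and let $\varepsilon,L>0$. There are a number $N$ and a deterministic method with the following properties. Given $x_0$ and, one at a time, convex functions $f_k:\mathbb R^d\to[0,\infty)$ that are $L$-Lipschitz for $|\cdot|$, it selects $x_k$ using at most $N$ operations and at most $N$ evaluations of $f_k$ and of a subgradient. It stores at most $N$ real numbers. For all $p$ and all $y_1,\dots,y_p$, with $y_0=x_0$ and $Y=\sum_{k\le p}\big(f_k(y_k)+\|y_k-y_{k-1}\|\big)$,*
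$$\sum_{k\le p}\|x_k-x_{k-1}\|\le(d+\varepsilon)Y,\qquad\sum_{k\le p}f_k(x_k)\le(1+\varepsilon)Y.\tag{2}$$

For the feasibility problem, take arbitrary blocks $J_k\subset\{1,\dots,m\}$ and weights $\mu_k(j)\ge0$ that vanish outside $J_k$ and have sum 1. One evaluation of $f_k=\sum_j\mu_k(j)\operatorname{dist}(\cdot,C_j)$ is one parallel projection onto the sets of the block.

**Corollary 1.** *If $C^*\ne\emptyset$, the method of Theorem 2, applied to these $f_k$ with the Euclidean norm, satisfies*
$$\sum_{k=1}^\infty|x_k-x_{k-1}|\le(d+\varepsilon)\operatorname{dist}(x_0,C^*),\qquad\sum_{k=1}^\infty f_k(x_k)\le(1+\varepsilon)\operatorname{dist}(x_0,C^*).$$
*Its limit belongs to every $C_j$ for which $\sum_k\mu_k(j)=\infty$.*

These are statements about what bounded memory can achieve in principle. Our $N$ grows very rapidly with $d$, and we make no claim about finite precision.

The technical work takes place on the dual side. Following Sellke [13], we move to a Steiner point of a function that almost only increases. The difficulty is that arbitrarily many steps may each raise this function by far less than any fixed rounding error. We deal with such steps by running finitely many copies of the method, in parallel, in a lower dimension.

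Recursion in thin directions comes from [2] and [7], and stages of varying scale come from [7]. In [7] each level of the recursion multiplies the ratio. Here the motions at all levels are combined into the motion of one Steiner point, with an arbitrarily small loss.

Section 2 introduces the dual objects and states the proposition that carries the induction. Section 3 contains the construction. In Section 4 we return to the original space and prove the theorems.

## 2. The associated weights and chains

Let $E$ be a Euclidean space of dimension $n\ge0$. For $n=0$, integration means evaluation at the only point. For $A\ge1$, an *$A$-weight* is a function $\pi$ on $E$ with these properties:

- It is the minimum of at most $A$ affine functions whose gradients have norm at most $A$.
- The polytope $K=\{\pi\ge0\}$ has diameter at most $A$.
- $1/A\le\max\pi\le A$.

Thus $K$ contains a ball of radius $A^{-2}$ about each maximum point of $\pi$. Integrals without a stated domain are taken over $K$. The letter $c$ denotes positive constants that depend only on $n$ and $A$. We write $t^+$ and $t^-$ for the positive and negative parts of $t$.

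Put $[\pi]=\int\pi$. The *Steiner point* of a function $u$ on $K$ is
$$s(u)=[\pi]^{-1}\int u\,\nabla\pi.\tag{3}$$
This is a weighted form of the functional Steiner point of [13]. For Lipschitz $u$, integration by parts gives $s(u)=-[\pi]^{-1}\int\pi\nabla u$. In particular, the Steiner point of $\theta\mapsto\text{const}-\langle\theta,x\rangle$ is $x$.

Let $\ell_1,\ell_2,\dots$ be affine functions on $E$, with gradients $g_i$. A *chain* over the steps $t_0<i\le t$ consists of a starting point $\alpha\in E$, multipliers $\lambda_i\ge0$, and a *value* $v\le\sum_i\lambda_i\ell_i(0)$. Its *points* are
$$\theta_i=\alpha+\sum_{t_0<k\le i}\lambda_kg_k\qquad(t_0\le i\le t),$$
and it ends at $\beta=\theta_t$. It describes the surrogate half-space $\{\sum_i\lambda_i\ell_i\le0\}$, as in [11].

A chain is *idle* if its multipliers and its value are zero. It is *$\varepsilon$-admissible* if all its points are within distance $\varepsilon$ of $K$ and all $\lambda_i\le1+\varepsilon$. Admissibility is preserved by convex combinations, by prolongation with zero multipliers, and by concatenation of chains whose end and starting points match.

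The multipliers are never stored. Each $\ell_i$ may arrive with a *label*, a real vector of fixed length. For a chain we store only $\alpha,\beta,v$ and the sum of the labels weighted by the $\lambda_i$.

We shall repeatedly use summation by parts. If $|\sum_{i\in I}\lambda_ig_i|\le B$ for every interval $I$ of indices, and $z_0=0$, then
$$\Big|\sum_{i\le t}\lambda_i\langle z_{i-1},g_i\rangle\Big|\le B\sum_{i<t}|z_i-z_{i-1}|.\tag{4}$$
The same holds when the $z_i$ are linear maps applied to $g_i$.

**Proposition 1.** *Fix $n$, $A$, $\varepsilon\in(0,1]$ and the length of the labels. There are $\bar g>0$ and $N$ such that, for every $A$-weight, a procedure with the following properties exists. It receives affine functions $\ell_i$ with $|g_i|\le\bar g$, stores at most $N$ numbers, and uses at most $N$ operations per step. After step $t$ it holds:*

- *a piecewise affine, possibly discontinuous, function $u_t$ on $K$, with $u_0=0$, and the point $x_t=s(u_t)$;*
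- *finitely many $\varepsilon$-admissible chains over the steps $1,\dots,t$, whose convex hull contains the idle chains at all points of $K$.*

*For $\beta\in K$, let $W_t(\beta)$ be the largest value of a chain in this hull that ends at $\beta$, and put $G_t=\int W_t$. Then*
$$\sum_{i\le t}\int(u_i-u_{i-1})^-\le\varepsilon G_t,\tag{5}$$
$$\int(u_t-W_t)^+\le\varepsilon G_t,\tag{6}$$
$$[\pi]\sum_{i\le t}\ell_i(x_{i-1})^+\le\int\pi W_t+\varepsilon G_t.\tag{7}$$

We record three consequences. By (5) and (6), the pointwise variation $V_t=\sum_{i\le t}|u_i-u_{i-1}|$ satisfies
$$\int(V_t-W_t)^+\le3\varepsilon G_t.\tag{8}$$
As $W_t$ is concave and nonnegative,
$$\max_KW_t\le cG_t.\tag{9}$$
Finally, by (4), an admissible chain has value at most $2\sum_{i\le t}\ell_i(x_{i-1})^++(A+2)\sum_{i<t}|x_i-x_{i-1}|$. Using (3), (7) and (8) at time $t-1$, we obtain
$$G_t\le c\,\big(G_{t-1}+\ell_t(x_{t-1})^+\big).\tag{10}$$

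We also need an elementary fact. For a subspace $T$, let $P_T$ be the orthogonal projection onto it.

**Lemma 1.** *Given $n,A$ and $\Lambda,\kappa,\eta>0$, there is $\rho>0$ with the following property. Let $w$ be $\Lambda$-Lipschitz on $K$, and suppose that $\int\pi|P_T\nabla w|^2\le n\rho^2$. Then $|w(\theta)-w(\theta')|\le\eta$ whenever $\theta-\theta'\in T$ and $\pi(\theta),\pi(\theta')\ge\kappa$.*

*Proof.* Average $w$ over balls of radius $\min\{\kappa/(2A),\eta/(4\Lambda)\}$, and let $b$ be their volume. On the convex set $\{\pi\ge\kappa\}$ the average differs from $w$ by at most $\eta/4$. Its gradient along $T$ has squared norm at most $2n\rho^2/(\kappa b)$ there. Since the set has diameter at most $A$, a small $\rho$ suffices. □

## 3. Construction of the adapted sequence

We prove Proposition 1 by induction on $n$. For $n=0$ the $\ell_i$ are constants. We keep the idle chain and the chain with multiplier 1 on each positive $\ell_i$, and we put $u_t=W_t=\sum_{i\le t}\ell_i^+$.

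Let $n\ge1$. After translating $K$, we may assume that $\pi$ attains its maximum at 0. Let $|\cdot|_K$ be the gauge of $K$. We fix $\delta\in(0,1/2)$, sufficiently small in terms of $n,A,\varepsilon$, and put
$$a=\delta^2/6,\qquad K^\pm=(1\pm a)K.$$
A concave function with oscillation at most $B$ on $K^+$ is Lipschitz on $(1+a/2)K$, with constant $cB/a$.

We also use a cubic lattice of spacing $\xi$. The numbers $\xi$ and $\bar g$ are chosen last, and are as small as the estimates below require.

The procedure runs through *stages*, and each stage consists of *rounds*.

**Stages.** A stage starts with a scale $R>0$, an affine function $F$, and a finite set $\mathcal A$ of chains over all earlier steps. Every $\beta\in K^+$ is the end point of a chain in $\operatorname{conv}\mathcal A$, and the largest value $w^0(\beta)$ of such a chain satisfies
$$F-R\le w^0\le F\quad\text{on }K^+.\tag{11}$$

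To begin, we keep $u=0$ until the first step $i$ with $\ell_i(0)>0$. We then put $R=R_1=\ell_i(0)$ and $F\equiv R$. The set $\mathcal A$ consists of the idle chains at the vertices of $K^+$, and of the chains of value $R$ that have multiplier 1 on $\ell_i$ only and end at the vertices of $K$. Thus $w^0=R_1$ on $K$, and (11) holds.

During a stage we keep a finite set $\mathcal B$ of chains over the steps of its completed rounds. Their points lie in $K^+$, and their multipliers are at most $1+\delta$. The set $\mathcal B$ always contains the idle chains at the vertices of $K^+$, and initially nothing else.

We penalize starting points near the boundary by
$$\varphi(\alpha)=c_1R\,(|\alpha|_K-1+\delta)^+,$$
where $c_1$ is fixed in a moment. For small $\delta$ we have $\varphi\le2c_1\delta R\le R$ on $K^+$. The *current function* and the *gain* of the stage are
$$w(\beta)=\max\{w^0(\alpha)-\varphi(\alpha)+v\},\qquad\gamma=\int(w-w^0).\tag{12}$$
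The maximum is over the chains in $\operatorname{conv}\mathcal B$ that end at $\beta$, with starting point $\alpha$ and value $v$. The function $w$ is concave and piecewise affine on $K^+$. Between rounds we put $u=w$.

The idle chains show that $f=w-F+2R\ge0$ on $K^+$. For $\beta\in K^+$, concavity gives $f\ge f(\beta)/4$ on the subset $\frac14\beta+\frac38K$ of $K$. Since $\int f\le\gamma+2R\operatorname{vol}K$, we get
$$-2R\le w-F\le c_0(R+\gamma^+)\quad\text{on }K^+,\tag{13}$$
where $c_0$ depends only on $n$ and $A$. We take $c_1=4c_0+5$.

Suppose that $\gamma<R$. By (13), the function $w+\langle\cdot,s(w)\rangle$ has oscillation at most $\Lambda R$ on $K^+$ and is $\Lambda R$-Lipschitz on $K$, where $\Lambda=c/a$. Put
$$M=R^{-2}\int\pi\,(\nabla w+s(w))(\nabla w+s(w))^{\mathsf T}.$$
On $K^-$ we have $\pi\ge a/A$. Hence Lemma 1, with $T=E$, gives $\rho_0>0$ such that, if all eigenvalues of $M$ are below $\rho_0^2$, then
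$$|w-F'|\le\delta R/4\ \text{ on }K^-,\qquad\text{where }F'(\theta)=w(0)-\langle\theta,s(w)\rangle.\tag{14}$$

At the start of a stage, and after each round, we proceed as follows.

1. If $\gamma\ge R$, the stage ends by *growth*.
2. Otherwise, if all eigenvalues of $M$ are below $\rho_0^2$, it ends by *flatness*.
3. Otherwise, a new round begins.

**Ending by growth.** For each lattice point in $K^+$ and each vertex of $K^+$, call it $\beta$, take a chain attaining (12). Precede it by a best chain of $\operatorname{conv}\mathcal A$, and assign to the result the value $w(\beta)$. These chains form the new $\mathcal A$.

By (13), the new $w^0$ satisfies (11) with a shifted $F$ and the scale $(2c_0+2)\gamma$. Every point of $K$ is a convex combination of lattice points within distance $\xi\sqrt n$. So the new $w^0$ is at least $w-c\xi\gamma/a\ge w-\delta\gamma$ on $K$.

**Ending by flatness.** Let $\beta\in K^-$, and let a chain from $\alpha$ with value $v$ attain (12). We claim that $|\alpha|_K<1-\delta/2$.

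Suppose not, and put $t=\delta/2$. Then $(1-t)|\alpha|_K\ge1-\delta$, so that
$$\varphi((1-t)\alpha)=(1-t)\varphi(\alpha)-t(1-\delta)c_1R.$$
Mixing our chain with the idle chain at 0 therefore gives
$$w((1-t)\beta)-(1-t)w(\beta)\ge t\,w^0(0)+t(1-\delta)c_1R.$$
By (14), the left side is at most $t(w(0)+R)$. With (11) and (13) this yields $(1-\delta)c_1\le2c_0+2$, which is false. The claim follows.

In particular, a stage cannot end by flatness before its first round, for then $\alpha=\beta$ and we may take $|\beta|_K=1-a$. Nor can it end by growth at that time, since $\gamma\le0$.

For each vertex $\beta$ of $K^-$, we now multiply the multipliers and the value of its optimal chain by $1+\delta$, keeping the starting point $\alpha$. The new end point is $\beta^*=\beta+\delta(\beta-\alpha)$. By the claim, the support function of the set of these end points is at least that of $K$ times
$$(1+\delta)(1-a)-\delta(1-\delta/2)=1+2a-\delta a\ge1+a.$$
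So their convex hull contains $K^+$.

By (11), (13) and (14), the affine function $F'$ is within $cR$ of $w^0$ and of $w$ on all of $K^+$. Also $v\ge F'(\beta)-\delta R/4-w^0(\alpha)$. Preceded by a best chain of $\operatorname{conv}\mathcal A$, the new chain thus has value
$$w^0(\alpha)+(1+\delta)v\ge F'(\beta^*)+\delta\big(F'(\alpha)-w^0(\alpha)\big)-\delta R/2\ge F'(\beta^*)-c\delta R.$$
We lower the value to this last expression and let these chains form the new $\mathcal A$.

The new $w^0$ is affine on $K^+$. We take it as the new $F$, and we take $R/2$ as the new scale. Since $\operatorname{vol}(K\setminus K^-)\le ca$, the integral of the positive part of $w$ minus the new $w^0$ is at most $c\delta R$.

The multipliers of any given step are enlarged at most once at this level of the induction. Hence all chains in $\mathcal A$ are $c\delta$-admissible.

**Parameters of a round.** We define $\rho_0>\rho_1>\dots>\rho_n$ successively. Given $\rho=\rho_l$, we choose
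$$\kappa,\quad r,\quad\chi,\quad h,\quad\eta$$
in this order, each sufficiently small in terms of $n,A,\delta,\rho$ and its predecessors. Then $\rho_{l+1}<\rho_l$ is supplied by Lemma 1 for $\Lambda,\kappa,\eta$. Constants $c_\rho$ may depend on $n,A,\delta,\rho$. Constants $c_\chi$ may depend on $\kappa,r,\chi$ as well.

To describe one round, we replace $\ell_i(y)$ by $R^{-1}\ell_i(s(w)+Ry)$, and $w$ by $R^{-1}(w+\langle\cdot,s(w)\rangle)$. The gradients $g_i$ are unchanged, and now $R=1$ and $s(w)=0$.

At least one eigenvalue of $M$ is at least $\rho_0^2$. So one of the $n$ intervals $[\rho_{l+1}^2,\rho_l^2)$ contains no eigenvalue, and we use the parameters belonging to that $l$. Let $U\ne\{0\}$ be spanned by the eigenvectors with eigenvalues at least $\rho^2=\rho_l^2$, and let $T=U^\perp$. By Lemma 1,
$$|w(\theta)-w(\theta')|\le\eta\qquad\text{if }\theta-\theta'\in T\text{ and }\pi(\theta),\pi(\theta')\ge\kappa.\tag{15}$$

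Write points of $E$ as $(p,q)\in U\times T$. Partition $U$ into congruent cubes $Q_j$ of diameter $\chi$ and centres $p_j$, and put
$$\pi_j(q)=\pi(p_j,q)-3\kappa.$$
We retain the indices with $\max\pi_j\ge\kappa$. Each retained $\pi_j$ is a $(1/\kappa)$-weight on $T$ whose gradient has norm at most $A$. Let $K_j=\{\pi_j\ge0\}$, and call $Z_j=Q_j\times K_j$ a *cell*.

Define $\pi'(p,q)=\pi_j(q)$ on $Z_j$, and $\pi'=0$ outside the union $Z$ of the cells. For small $r$ and $\chi$,
$$0\le\pi-\pi'\le5\kappa\ \text{ on }K,\qquad\pi\ge\kappa\ \text{ within distance }2r\text{ of }Z.\tag{16}$$
In particular $[\pi']:=\int\pi'\ge(1-c\kappa)[\pi]$. The masses $m_j=\operatorname{vol}(Q_j)[\pi_j]/[\pi']$ have sum 1.

We next attach a point $y_j\in U$ to each cell. For an orthonormal basis $(e_k)$ of $U$ and $\theta\in Z$, put
$$Y(\theta)=\sum_k\frac{w(\theta)-w(\theta+re_k)}r\,e_k,\qquad D(\theta)=\sum_k\frac{2w(\theta)-w(\theta+re_k)-w(\theta-re_k)}r.$$
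By concavity, the terms of $D$ are nonnegative and $|Y+P_U\nabla w|\le D$ almost everywhere. On a line parallel to $e_k$, the integral of the $k$-th term of $D$ telescopes and is at most $2\Lambda r$. Hence $\int_ZD\le c_\rho r$.

By (15), $Y$ varies by at most $c_\rho(\chi+\eta)/r\le c_\rho r$ on a cell. Let $Y_j$ be one of its values on $Z_j$, and put
$$y_j=Y_j-\sum_km_kY_k.$$
Since $\int\pi\nabla w=0$, (16) shows that the subtracted mean has norm at most $c_\rho\kappa$. Consequently $D^*=D+|Y-y_j|$, defined cell by cell, satisfies $\int_ZD^*\le c_\rho\kappa$.

For the same reason, $[\pi']\sum_jm_jy_jy_j^{\mathsf T}$ differs from the restriction of $M$ to $U$ by at most $c_\rho\kappa\le\rho^2/2$. Thus, with $M'=\sum_jm_jy_jy_j^{\mathsf T}$ acting on $U$,
$$\sum_jm_jy_j=0,\qquad|y_j|\le c_\rho,\qquad\|(M')^{-1}\|\le c_\rho.\tag{17}$$

If $\zeta\in U$ and $|\zeta|\le r/n$, then $\theta-\zeta$ is a convex combination of $\theta$ and the points $\theta-r\operatorname{sgn}(\zeta_k)e_k$, the latter with weights $|\zeta_k|/r$. Concavity gives
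$$w(\theta-\zeta)\ge w(\theta)+\langle\zeta,y_j\rangle-|\zeta|D^*(\theta)\qquad(\theta\in Z_j).\tag{18}$$

**Running a round.** As $\dim T<n$, we may start, for each $j$, the procedure of Proposition 1 for the weight $\pi_j$ and the accuracy $r$. We call it copy $j$, and denote its current data by $u^j,W^j,G^j$ and its point by $z^j\in T$.

On $Z_j$ put $\hat u(p,q)=u^j(q)$ and $\hat W(p,q)=W^j(q)$, and let both functions vanish outside $Z$. Put
$$\Gamma=\int\hat W,\qquad\sigma=P_Us(\hat u),\qquad\bar z=\sum_jm_jz^j,\qquad x^j=\sigma+y_j+z^j.$$
The function held during the round is
$$u=w+\hat u-\langle\cdot,\ \bar z-P_Ts(\hat u)\rangle.$$
By (17), its Steiner point is
$$x=s(u)=\sigma+\bar z=\sum_jm_jx^j.$$

When a new function $\ell$ arrives, there are three cases.

1. If $\ell(x)\le0$, it is skipped and receives the multiplier 0 in all chains.
2. If $0<\ell(x)<h$, each copy $j$ is fed the function $q\mapsto\ell(\sigma+y_j+q)$. Its label consists of the coefficients and the label of $\ell$. If afterwards $\Gamma\ge h$, the round ends and we put $b=0$.
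3. If $\ell(x)\ge h$, nothing is fed, the round ends, and we put $b=\ell(x)$.

A round need not end. When it does, $\Gamma+b\ge h$.

In the following estimates, $i$ runs over the steps fed so far in this round, and $\operatorname{Var}$ denotes the sum of the norms of the increments. Sum (7) and (8) for the copies with the factors $\operatorname{vol}Q_j$, and use (3) together with $|\nabla\pi_j|\le A$. This gives
$$\sum_i\sum_jm_j\,\ell_i(x^j_{i-1})^+\le\frac{\int\pi'\hat W+r\Gamma}{[\pi']}\le c\Gamma,\qquad\operatorname{Var}\sigma+\sum_jm_j\operatorname{Var}z^j\le c\Gamma.\tag{19}$$
The constants here do not depend on $\kappa$.

Before each feeding we have $\Gamma<h$. Hence $|z^j|\le c_\chi h$ and $\ell(x^j)\le h+c_\chi\bar g\le2h$. By (10), applied to the copies,
$$\Gamma\le c_\chi h\quad\text{throughout the round}.\tag{20}$$

We must check that the linear term in $u$ is harmless. We have
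$$\bar z-P_Ts(\hat u)=\int_Z\hat u\,H,\qquad H(p,q)=\frac{\nabla\pi_j(q)}{[\pi']}-\frac{P_T\nabla\pi(p,q)}{[\pi]}\ \text{ on }Z_j,$$
and $|H|\le c$. For $p\in Q_j$, the concave $A$-Lipschitz functions $\pi(p,\cdot)$ and $\pi(p_j,\cdot)$ differ by at most $A\chi$. Their difference quotients with step $\sqrt\chi$ therefore differ by at most $2A\sqrt\chi$. By the telescoping used for $D$, each quotient is within $c\sqrt\chi$ of the corresponding derivative in $L^1(K_j)$. So the two gradients are within $c\sqrt\chi$ of each other in $L^1(K_j)$.

By (9), $\max W^j\le c(\kappa)G^j$, where $c(\kappa)$ depends only on $n$ and $\kappa$. Together with (8) and (16), this gives
$$\operatorname{Var}\big(\bar z-P_Ts(\hat u)\big)\le\big(c\kappa+cr+c\,c(\kappa)\sqrt\chi\big)\Gamma\le\delta\Gamma.$$
From (5) and (6) for the copies, and from (19), we conclude that
$$\sum_i\int(u_i-u_{i-1})^-\le c\delta\Gamma,\qquad\int(u-w-\hat W)^+\le c\delta\Gamma,\qquad[\pi]\sum_i\ell_i(x_{i-1})\le\int\pi\hat W+c\delta\Gamma.\tag{21}$$

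**The drift along $U$.** The copies control only the components of their chains along $T$. We show that the components along $U$ are automatically small.

Put $\Theta=\sum_jm_jy_j(z^j)^{\mathsf T}$. It vanishes initially, and $\operatorname{Var}\Theta\le c_\rho\Gamma$ by (19). Since $\sum_jm_jy_j=0$,
$$\sum_jm_j\,\ell_i(x^j_{i-1})\,y_j=M'P_Ug_i+\Theta_{i-1}P_Tg_i.\tag{22}$$
Every function that is fed satisfies $\sum_jm_j\ell_i(x^j_{i-1})>0$, and hence
$$\sum_jm_j|\ell_i(x^j_{i-1})|\le2\sum_jm_j\ell_i(x^j_{i-1})^+.$$
By (17) and (19), the norms of the left sides of (22) therefore have sum at most $c_\rho\Gamma$.

Now take any chain in the convex hull held by one of the copies. Its multipliers are at most 2, and the sums of $\lambda_iP_Tg_i$ over intervals have norm at most $A+2$. Multiply (22) by $\lambda_i$, sum over an initial interval, and apply (4) to the last term. Using (17) and taking differences, we find for every interval $I$ that
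$$\Big|\sum_{i\in I}\lambda_iP_Ug_i\Big|\le\tau:=c_\rho\Gamma.\tag{23}$$
By (20) and the choice of $h$, we have $\tau\le r/n$.

**Ending a round.** Take a chain of copy $j$ that ends at $q$, and a point $p\in Q_j$. Its *lift* is the chain in $E$ that has the same multipliers, ends at $(p,q)$, and has the value $\sum_i\lambda_i\ell_i(0)$. The stored data of the lift can be computed from the labels. By (23), all its points lie within $2r$ of $Z_j$, and hence in $\{\pi\ge\kappa\}$.

Let $\mathcal C$ consist of the idle chains at the vertices of $K^+$ and of the lifts of the stored chains of each copy $j$, with $p$ a vertex of $Q_j$. Its convex hull contains all lifts. Let $w^1$ be the function (12) formed with all concatenations of a chain in $\operatorname{conv}\mathcal B$ and a chain in $\operatorname{conv}\mathcal C$.

Then $w^1\ge w$. By (4) and (19), each lift has value at most $c\Gamma$. So $w^1$ has oscillation at most $c_\rho$ on $K^+$.

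Let $\theta=(p,q)\in Z_j$, and lift a chain of copy $j$ that ends at $q$ with value $W^j(q)$. The lift starts at $(p-\zeta,q')$ for some $q'\in T$, where $\zeta=\sum_i\lambda_iP_Ug_i$. By (4), (19) and (23), its value is
$$\sum_i\lambda_i\ell_i(\sigma_{i-1}+y_j)-\langle\zeta,y_j\rangle-\sum_i\lambda_i\langle g_i,\sigma_{i-1}\rangle\ \ge\ \hat W(\theta)-\langle\zeta,y_j\rangle-c\tau\Gamma.$$
By (15) and (18),
$$w(p-\zeta,q')\ge w(\theta)+\langle\zeta,y_j\rangle-\tau D^*(\theta)-\eta.$$
On adding, the terms $\langle\zeta,y_j\rangle$ cancel. Integration gives
$$\int(w+\hat W-w^1)^+\le c_\rho\kappa\Gamma+c_\rho\Gamma^2+c\eta.\tag{24}$$

If the round ended in case 2, put $w^2=w^1$. If it ended in case 3, with the function $\ell$, concatenate further with all one-step chains for $\ell$ that start and end in $K^+$ and have a multiplier in $[0,1]$. Call the resulting function $w^2$. For $\beta\in K$ we then have
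$$w^2(\beta)\ge w^1(\beta-\nabla\ell)+\ell(0)\ge w^1(\beta)+b-c_\rho\bar g.$$
In both cases, $w^2$ has oscillation at most $c_\rho(1+b)$ on $K^+$.

The new $\mathcal B$ consists of one optimal chain for each lattice point in $K^+$, together with the idle chains at the vertices of $K^+$. The new current function $\tilde w$ satisfies $\tilde w\ge w^2-c_\rho(1+b)\xi$ on $K$. Hence
$$\int(w+\hat W+b-\tilde w)^+\le c_\rho\kappa\Gamma+c_\rho\Gamma^2+c\eta+c_\rho(\bar g+\xi)(1+b)\le c\delta(\Gamma+b).\tag{25}$$
The last inequality uses (20), the bound $\Gamma+b\ge h$, and the order in which the parameters were chosen.

For small $\delta$, (25) implies $\int(\tilde w-w)\ge(\Gamma+b)/c$. While a round is running, $\Gamma<h\le\delta$. Combining these facts with (21) and (25), and returning to the original scale, we have proved the following.

**Lemma 2.** *For a completed round, $\Delta=\int(\tilde w-w)$ is positive. Over all its steps, including the final replacement of $u$ by $\tilde w$,*
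$$\sum_i\int(u_i-u_{i-1})^-\le c\delta\Delta,\qquad[\pi]\sum_i\ell_i(x_{i-1})^+\le\int\pi(\tilde w-w)+c\delta\Delta.$$
*For a round that is still running, the two left sides and $\int(u-w)^+$ are at most $c\delta R$.*

**Conclusion of the proof of Proposition 1.** Before the first stage we hold only the idle chains, and there is nothing to prove. Afterwards we hold the idle chains at the vertices of $K$, together with generators of the polytope of concatenations of $\operatorname{conv}\mathcal A$ with $\operatorname{conv}\mathcal B$. The latter are prolonged by zeros. All these chains are $c\delta$-admissible. Since $\varphi\ge0$, we have $W_t\ge w$ on $K$.

Let $\Omega$ be the sum of $R+\gamma^+$ over all stages so far, using the final gain of each completed stage and the present gain of the current one. Let $\Omega_0$ be $R_1\operatorname{vol}K$ plus the sum of the gains of the stages that ended by growth.

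After growth the new scale is $(2c_0+2)\gamma$, and after flatness the scale is halved. A stage that has not ended by growth has $\gamma<R$. Summing geometric series, we obtain $\Omega\le c\Omega_0$.

Within a stage, the numbers $\Delta$ have sum $\gamma+\int\varphi\le c(R+\gamma^+)$. Outside the rounds, $u$ is lowered only by the penalty and at the end of a stage. Each time, the integral of the negative part of the change is at most $c\delta(R+\gamma^+)$. Lemma 2 and telescoping now give
$$\sum_{i\le t}\int(u_i-u_{i-1})^-\le c\delta\Omega,\qquad\int(u_t-W_t)^+\le c\delta\Omega,\qquad[\pi]\sum_{i\le t}\ell_i(x_{i-1})^+\le\int\pi W_t+c\delta\Omega.$$
The same telescoping, together with $\Delta>0$, gives
$$G_t\ge\int w\ge\Omega_0-c\delta\Omega\ge\Omega/c$$
when $\delta$ is small. So (5), (6) and (7) hold for a suitable $\delta$.

It remains to count storage and work. The numbers of vertices, lattice points and cells are bounded, and each copy is bounded by induction. In one step, at most one round and one stage end.

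Apart from the steps of the copies and the diagonalization of $M$, all computations concern polytopes and piecewise affine functions of bounded description. They consist of vertex enumeration, linear programming, and integration of polynomials over polytopes, and each takes a bounded number of operations. This proves Proposition 1. □

## 4. Length of the sequence in the original space

We now take $E=\mathbb R^d$ and assume that $x_0=0$. Let $\|\cdot\|_*$ be the dual norm. For a small $\kappa>0$, choose a finite symmetric set of vectors $a_j$ with $\|a_j\|=1$ such that
$$K=\{\theta:\langle\theta,a_j\rangle\le1\text{ for all }j\}\subset\{\theta:\|\theta\|_*\le1+\kappa\}.$$
The function
$$\pi(\theta)=\min\Big\{\kappa,\ \min_j\big(1-\langle\theta,a_j\rangle\big)\Big\}$$
is an even $A$-weight for some $A$. The norm $\|\nabla\pi\|$ is 0 inside $(1-\kappa)K$ and 1 almost everywhere on the rest of $K$. Therefore
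$$\frac{\int\|\nabla\pi\|}{[\pi]}\le\frac{1-(1-\kappa)^d}{\kappa(1-\kappa)^d}\le\frac d{(1-\kappa)^d}.\tag{26}$$

We run the procedure of Proposition 1 with a small accuracy $\varepsilon'$, and denote its points by $z_i$. In this section, $c$ may also depend on the norm.

Fix an integer $Q\ge L/\bar g$. As in [13], we serve each $f_k$ in small portions. We devote $Q$ consecutive steps to it, and in each of them we feed
$$\ell_i(y)=Q^{-1}\big(f_k(z_{i-1})+\langle\gamma_i,y-z_{i-1}\rangle\big),\qquad\gamma_i\in\partial f_k(z_{i-1}).$$
Among the $Q$ points $z_{i-1}$ used, let $x_k$ be one at which $f_k$ is smallest. Then $f_k(x_k)$ is at most the sum of the $Q$ numbers $\ell_i(z_{i-1})$. Moreover, the $x_k$ occur in their natural order on the path $(z_i)$.

Put $t=pQ$. Since $W_t$ is concave, its mean with respect to any even density on $K$ is at most $W_t(0)$. From (3), (7), (8) and (26) we obtain
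$$\sum_{k\le p}\|x_k-x_{k-1}\|\le\Big(\frac d{(1-\kappa)^d}+c\varepsilon'\Big)W_t(0),\qquad\sum_{k\le p}f_k(x_k)\le(1+c\varepsilon')W_t(0).\tag{27}$$

Let $y_1,\dots,y_p$ be given. Put $y'_0=0$, and put $y'_i=y_k$ during the steps devoted to $f_k$. Take a chain of value $W_t(0)$ that ends at $\theta_t=0$. Summation by parts gives
$$W_t(0)\le\sum_i\lambda_i\ell_i(0)=\sum_i\lambda_i\ell_i(y'_i)+\sum_i\langle\theta_{i-1},y'_i-y'_{i-1}\rangle.$$
Here $\ell_i\le f_k/Q$, $f_k\ge0$, $\lambda_i\le1+\varepsilon'$ and $\|\theta_i\|_*\le1+\kappa+c\varepsilon'$. Hence
$$W_t(0)\le(1+\kappa+c\varepsilon')Y.$$
Choosing first $\kappa$ and then $\varepsilon'$ small, we get (2) from (27). This proves Theorem 2.

For Corollary 1, take every $y_k$ with $k\ge1$ equal to the point of $C^*$ nearest to $x_0$. Both series are then bounded as stated, so $(x_k)$ converges. If its limit were outside $C_j$, then $\operatorname{dist}(x_k,C_j)$ would eventually be bounded away from zero. The second series would then force $\sum_k\mu_k(j)<\infty$.

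For Theorem 1, choose $c_*$ with $\|\cdot\|\le c_*|\cdot|$, and apply Theorem 2 to
$$f_k=(c_*/\varepsilon)\operatorname{dist}(\cdot,B_k).$$
One projection provides a value and a subgradient of this function. Let $v_k$ be the points obtained, and let $x_k$ be the projection of $v_k$ onto $B_k$. Then $\|x_k-v_k\|\le\varepsilon f_k(v_k)$. For $y_k\in B_k$ we have $f_k(y_k)=0$, and (2) gives
$$\sum_{k\le p}\|x_k-x_{k-1}\|\le\big(d+\varepsilon+2\varepsilon(1+\varepsilon)\big)\sum_{k\le p}\|y_k-y_{k-1}\|.$$
Starting from a smaller $\varepsilon$, we obtain (1). This proves Theorem 1.

We finally show that projecting onto the most recent half-spaces would not suffice. Fix $q\ge1$, and consider the method that projects the current point onto the intersection of the new half-space with the preceding $q$. In $\mathbb R^3$, start from $x_0=(1,0,-1)$ and present the half-spaces
$$\{y:-y_1\sin(i/\nu)+y_2\cos(i/\nu)\ge0\},\qquad i=1,\dots,\nu^2,$$
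where $\nu$ is a large integer. Between any two of them insert $q$ half-spaces $\{y_3\ge t\}$, with the numbers $t$ increasing strictly inside $(-1,0)$ throughout.

All these sets contain 0, which is at distance $\sqrt2$ from $x_0$. Projection onto the new half-space alone never violates any of the preceding $q$, so the memory has no effect. The horizontal steps form the usual spiral, of length
$$\sum_{i=1}^{\nu^2}\cos^{i-1}(1/\nu)\,\sin(1/\nu)\ge\nu/4.$$
Thus the ratio is infinite for every $q$. For $q=1$ consecutive steps are orthogonal, so the method of [9], with one set per block, produces the same path.
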